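# Reversible Counterfactual Image Editing

Claude

*Autonomous unpublished manuscript*

## Abstract

Counterfactual image editing changes some features of an image and propagates the change along a causal diagram. Pan and Bareinboim call an editor counterfactually (Ctf-) consistent if its effect on the labeled features lies within the optimal counterfactual bounds. We ask whether such an edit can be undone: does setting the features back return the original image? Any two of Ctf-consistency, realism and reversibility can always be achieved, but the three may conflict. First, we determine exactly how often the best realistic editor with given feature counterfactuals fails to restore the labels. Second, we show that every realistic and reversible editor performs covariate adjustment, whatever causal model it was built from. Third, we show that all three properties are attainable for every data distribution if and only if the edited features satisfy a **back-door condition**. This criterion is complete for all arid diagrams, and for all diagrams when the effect of the edit is identifiable or measured. In the latter case, the worst-case failure probability is either 0 or 1. Finally, we exhibit the obstruction in the front-door Colored MNIST model.

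## 1. Introduction

A user who makes a face younger and then restores its age expects to see the original face. Image translation models are trained to meet this expectation through cycle consistency (Zhu et al., 2017). Causal image generators are scored on it under the name *reversibility* (Monteiro et al., 2023), often alongside the realism of their outputs (Xing et al., 2026).

Pan and Bareinboim (2024) introduced a different requirement. They showed that image counterfactuals are not identifiable, and asked instead that the labeled features change within the bounds implied by the data and a causal diagram. Their guarantee allows unobserved confounding, and it concerns one edit of a real image. The next example shows what can happen when the output is edited back.

**Example 1.1.** Making old faces young sends both gray-haired and dark-haired people to dark-haired ones. The labels forget the hair color, but the pixels can remember it. An editor can reserve some young faces for people who will turn gray. If the reserved set has the right size, the edit can be undone, and its outputs are distributed exactly like real images.

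Now consider portraits labeled *outdoors* ($O$), *bright light* ($L$) and *squinting* ($S$). Half of the subjects are sensitive to light ($U=1$, unobserved). They stay indoors, and bright light makes them squint:
$$O\leftarrow 1-U,\qquad L\leftarrow O,\qquad S\leftarrow L\wedge U .$$
The values of $L$ and $S$ are flipped independently with probability $0.01$. The diagram is $O\to L\to S$ with $O\leftrightarrow S$.

Moving a typical outdoor subject indoors must give a dim portrait without a squint. Real portraits with these labels show sensitive people, so moving them outdoors must add a squint. The round trip therefore adds a squint, unless the editor can tell its own outputs from real photographs. ■

Both edits erase label information, yet only the first can hide it in the pixels undetected. Earlier work does not explain the difference. First, Melistas et al. (2024) omit reversibility from their benchmark because interventions cannot always be cycle-consistent, but do not characterize when this happens. Second, work on bijective causal models assumes invertible mechanisms and studies identification (Nasr-Esfahany et al., 2023; De Sousa Ribeiro et al., 2025). Mechanisms of discrete labels are generally not invertible, so here the existence of a reversible editor is itself in question. Appendix B gives a fuller comparison.

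Our contributions are as follows.

1. We find the least undo error of a realistic editor, and show that it vanishes in both directions exactly when the editor performs covariate adjustment (Thms. 3.1 and 3.2).
2. We give a graphical criterion for realistic, reversible and Ctf-consistent editing. We prove quantitative impossibility when it fails (Thm. 3.4) and construct an editor when it holds (Thm. 4.1). The lower bounds apply to every architecture, deterministic or randomized.

### 1.1 Preliminary

Let $V$ be a finite set of features, each with a finite domain containing $0$ and $1$. Let $\mathcal G$ be an acyclic diagram over $V$ with directed and bidirected edges. A structural causal model (SCM) is *compatible* with $\mathcal G$ if:

- each feature is given by $R\leftarrow f_R(Pa_R,U_R)$, where $Pa_R$ are its parents;
- the exogenous variables are mutually independent;
- two features share an exogenous variable only if a bidirected edge joins them.

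A mechanism may ignore some of its arguments. We write $V_x$ for the features under $do(X=x)$ (Pearl, 2009), and $\mathrm{TV}$ for total variation distance.

**Definition 1.2** (Augmented SCM; Pan and Bareinboim, 2024). An augmented SCM (ASCM) adds to an SCM over $V$ an image $I\leftarrow f_I(V,U_I)\in\mathbb R^m$, with a Borel labeling function $h$ such that $h(f_I(v,u))=v$. The image is *unconfounded* if $U_I$ is independent of the other exogenous variables. ■

Throughout, $P(v)>0$ and $\mu_v:=P(I\mid V=v)$ is atomless, for every $v$. We fix a nonempty set $X\subseteq V$ of edited features. Let $D$ be the descendants of $X$ in $V\setminus X$, and let $N=V\setminus(X\cup D)$.

**Definition 1.3** (Optimal Bounds; Zhang et al., 2022). An SCM is *admissible* if it is compatible with $\mathcal G$ and induces $P(V)$. The *optimal bound* of a counterfactual probability is the closed interval from its infimum to its supremum over admissible SCMs. The *experimental bound* uses only the admissible SCMs that also induce the true $P(V_x)$ for every $x$. ■

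The two bounds coincide when these distributions $P(V_x)$ are identifiable.

**Definition 1.4** (Arid Diagram; Shpitser et al., 2018). $\mathcal G$ is *arid* if no induced subgraph on two or more vertices is connected by its bidirected edges and has a vertex that all its other vertices reach by directed paths within it. ■

Markovian diagrams, ancestral diagrams and all feature diagrams in the experiments of Pan and Bareinboim are arid.

## 2. Editors and Round-Trip Distributions

**Definition 2.1** (Editor). An *editor* is a family of Markov kernels $K_x$ on images, one for each value of $X$. The output of $K_x$ has label $X=x$, and $K_x$ fixes images that already have this label. For $x\ne x'$, the *round trip* is
$$I\sim P(I\mid x),\qquad I'\sim K_{x'}(I,\cdot),\qquad I''\sim K_x(I',\cdot).$$
The *label table* of the edit and its output marginal are
$$J_{xx'}(v,v')=\Pr\big(h(I)=v,\ h(I')=v'\big),\qquad q(v')=\sum_v J_{xx'}(v,v').\quad ■$$

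Every ASCM that fits $P(V,I)$ defines an editor by $K_{x'}(i,\cdot)=P(I_{x'}\in\cdot\mid I=i)$. For such editors, item (1) below is the definition of Pan and Bareinboim.

**Definition 2.2** (Consistency, Realism, Reversibility).

1. An editor is *Ctf-consistent* for a care set $W\subseteq V$ if the following holds for all $x',w,w'$. The probability that an image from $P(I)$ has labels $w$ and its edit by $K_{x'}$ has labels $w'$ lies in the optimal bound of $P(W=w,W_{x'}=w')$. Unless stated otherwise, $W=V$.
2. The *realism gap* is $\rho_{xx'}=\mathrm{TV}\big(\mathrm{Law}(I'),\sum_{v'}q(v')\mu_{v'}\big)$. The editor is *realistic* if all gaps are zero.
3. The *undo error* is $e_{xx'}=\Pr(h(I'')\ne h(I))$. The editor is *reversible* if $I''=I$ almost surely on every round trip. ■

Realism says that edited images are distributed like real images with the same labels. The true ASCM has this property whenever its image is unconfounded, because $I_{x'}=f_I(V_{x'},U_I)$ and $U_I$ is independent of $(X,V_{x'})$.

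Our impossibility results concern restoring the labels alone. Our reversible editors restore every pixel.

## 3. Irreversibility of Realistic Edits

Fix $x\neq x'$. The reverse edit sends a real image with labels $v'$ to labels $v$ with probability
$$b(v\mid v')=J_{x'x}(v',v)/P(v'\mid x').$$
We compare where the edited images came from with where the reverse edit sends real images:
$$\Delta_{xx'}=\frac12\sum_{v,v'}\big|J_{xx'}(v,v')-q(v')\,b(v\mid v')\big|. \tag{1}$$
This number depends only on the two label tables.

**Theorem 3.1** (Optimal Undo Error).

(a) Every editor satisfies $e_{xx'}+\rho_{xx'}\ge\Delta_{xx'}$.

(b) For every editor, there is a realistic editor with the same label tables and $e_{xx'}=\Delta_{xx'}$ for all $x\ne x'$. ■

Thus the least undo error does not depend on the resolution of the images or on the distributions $\mu_v$.

To see when it vanishes, draw a real image with $X\in\{x,x'\}$ and edit it to the other value. Of the two images, let $A_x$ be the labels of the one showing $x$, and $A_{x'}$ the labels of the one showing $x'$. The variable $X$ records which image is real.

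**Theorem 3.2** (Reversibility Forces Adjustment). The following are equivalent.

(a) The tables $J_{xx'},J_{x'x}$ belong to some editor that is realistic and reversible between $x$ and $x'$.

(b) $\Delta_{xx'}=\Delta_{x'x}=0$.

(c) There is a function $s$ of the labels such that $s(A_x)=s(A_{x'})$ almost surely and $X\perp(A_x,A_{x'})\mid s(A_x)$. ■

Under (c), the editor's output obeys the adjustment formula
$$q(v')=\sum_\sigma P\big(s(V)=\sigma\mid x\big)\,P\big(v'\mid x',\,s(V)=\sigma\big).$$
A realistic and reversible editor therefore acts as if an observed covariate removed all confounding, even if it was trained with a diagram that says otherwise.

### 3.1 Irreversibility with Causal Diagrams

Ctf-consistency lets an editor choose its tables anywhere within the bounds. The tables need not come from a single admissible SCM. We now show that this freedom does not remove the obstruction.

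**Definition 3.3** (Back-Door Condition). $X$ satisfies the *back-door condition* in $\mathcal G$ if

- **(B1)** no feature in $D$ is a parent of a feature in $X$, and
- **(B2)** no path of bidirected edges joins $X$ to $D$.

If (B1) fails, let $\ell=1$. If only (B2) fails, let $\ell$ be the number of edges in a shortest such path. ■

The condition says that $N$ d-separates $X$ from $D$ once the arrows leaving $X$ are deleted. For a single feature, (B1) is automatic, and (B2) says that $X$ is *fixable* in the sense of Richardson et al. (2023).

**Theorem 3.4** (Impossibility). Suppose $X$ violates the back-door condition, and let $\delta>0$. Let $x$ and $x'$ be the all-zero and all-one values of $X$. Each statement below holds for some true ASCM that is compatible with $\mathcal G$ and has an unconfounded image.

(a) Every editor that is Ctf-consistent for the experimental bounds has $e_{xx'}+\rho_{xx'}\ge1-\delta$.

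(b) If $\mathcal G$ is arid, every Ctf-consistent editor has $e_{xx'}+\rho_{xx'}\ge4^{-\ell}$. When $\ell=1$, the bound improves to $1-\delta$. ■

**Example 3.5** (Example 1.1 continued). The feature $O$ violates (B2). Every realistic Ctf-consistent editor returns at least 95% of outdoor portraits with wrong labels (Appendix A.5).

Joint edits can fail even without unobserved confounding. In the Markovian chain $X_1\to Y\to X_2$, the set $\{X_1,X_2\}$ violates (B1). ■

## 4. Reversible Ctf-Consistent Editing

When the back-door condition holds, reversibility places no restriction on which admissible model the editor follows.

**Theorem 4.1** (Reversible Estimation). Suppose $X$ satisfies the back-door condition, and let $\mathcal M$ be any admissible SCM. There is a deterministic, realistic and reversible editor with the label tables of $\mathcal M$. It is induced by an ASCM that extends $\mathcal M$ and fits $P(V,I)$, and it is Ctf-consistent for every care set. Any sequence of its edits of $X$ gives the same image as the last edit alone. ■

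**Corollary 4.2** (Graphical Criterion). Let $\mathcal G$ be arid. A realistic, reversible and Ctf-consistent editor exists for every true ASCM if and only if $X$ satisfies the back-door condition.

With experimental bounds, the same equivalence holds for every $\mathcal G$, and
$$\sup_{\text{true ASCMs}}\ \inf_{\text{Ctf-consistent editors}}\ \max_{x\ne x'}\,(e_{xx'}+\rho_{xx'})=
\begin{cases}0&\text{if the condition holds,}\\ 1&\text{otherwise.}\end{cases}\quad ■$$

**Example 4.3.** Aridity cannot simply be dropped from the first statement. The diagram $X\to Y$, $X\leftrightarrow Y$ violates (B2). However, every $P(X,Y)$ is induced by an admissible SCM that does not use the bidirected edge, and Thm. 4.1 applies to that smaller diagram. ■

When the condition fails, one can give up a property or shrink the care set.

**Proposition 4.4** (Relaxations).

(a) For every diagram and true ASCM, any two of Ctf-consistency, realism and reversibility can be achieved together.

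(b) All three can be achieved for a care set $W$ if $X$ satisfies the back-door condition in the subgraph induced by $W\cup X$ and its ancestors. ■

## 5. The Colored MNIST and CelebA-HQ Tasks

Pan and Bareinboim study six editing tasks. Five satisfy the back-door condition: Tasks 1, 2 and 4 on Colored MNIST, and both tasks on CelebA-HQ. Under our standing assumptions, these admit editors with all three properties.

Task 3 edits the digit in the diagram digit $\to$ color $\to$ bar, with digit $\leftrightarrow$ bar. It violates (B2). We read their Boolean formula for the bar from left to right. Following their verbal description, we take $0.05+0.1d$ as the probability that digit $d$ is green. This gives:

| digit | $P(\text{green})$ | $P(\text{bar}\mid\text{red})$ | $P(\text{bar}\mid\text{green})$ |
|---|---|---|---|
| 0 | 0.05 | 0.196 | 0.574 |
| 9 | 0.95 | 0.644 | 0.686 |

**Proposition 5.1.** For this distribution, every Ctf-consistent editor has $e_{0,9}+\rho_{0,9}>0.05$. ■

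If a realistic Ctf-consistent editor turns zeros into nines and back, more than 5% of them return with the wrong color or bar. More data or a larger network cannot remove this error.

## 6. Conclusions

Realism and reversibility together amount to a causal assumption: they force the editor to adjust for an observed covariate. They can always be met under the back-door condition. Outside it, perfect scores on both can be incompatible with Ctf-consistency.

Two cases remain open. We do not classify non-arid diagrams when the effect of the edit is neither identifiable nor measured. For care sets smaller than $V$, we give only a sufficient condition.

## A. Proofs

Write $\mathcal V_x$ for the set of label vectors with $X=x$.

### A.1 Proof of Theorem 3.1

(a) Take an input image, apply $K_x$, and record the labels of the output and of the input. If the input has law $\sum_{v'}q(v')\mu_{v'}$, this pair has law $q(v')b(v\mid v')$. If the input is $I'$, the pair is $(h(I''),h(I'))$.

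A Markov kernel does not increase total variation, so these two laws are within $\rho_{xx'}$. The pair $(h(I''),h(I'))$ differs from $(h(I),h(I'))\sim J_{xx'}$ with probability $e_{xx'}$. The triangle inequality gives the claim.

(b) Different unordered pairs $\{x,x'\}$ involve disjoint parts of the kernels, so we treat one pair. Since each $\mu_v$ is atomless, we can assign each image a measurable *tag* $\tau$ such that:

- under $\mu_v$ with $v\in\mathcal V_x$, the tag has law $J_{xx'}(v,\cdot)/P(v\mid x)$;
- under $\mu_{v'}$ with $v'\in\mathcal V_{x'}$, the tag has law $b(\cdot\mid v')$.

Only tags of positive probability are used. For $q(v')>0$, let $\pi_{v'}$ be a maximal coupling of $J_{xx'}(\cdot,v')/q(v')$ and $b(\cdot\mid v')$.

To edit an image with labels $v$ and tag $v'$, draw $\tilde v\sim\pi_{v'}(\cdot\mid v)$ and output a sample of $\mu_{v'}(\cdot\mid\tau=\tilde v)$. Define the reverse edit symmetrically, using the same tags.

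The labels of an output equal the tag of its input, so both label tables are as required. Given $h(I')=v'$, the pair $(h(I),\tilde v)$ has law $\pi_{v'}$. Hence $\tilde v\sim b(\cdot\mid v')$ and $I'\sim\mu_{v'}$, which is realism. Finally, $h(I'')=\tau(I')=\tilde v$, so
$$e_{xx'}=\sum_{v':\,q(v')>0}q(v')\,\mathrm{TV}\big(J_{xx'}(\cdot,v')/q(v'),\ b(\cdot\mid v')\big)=\Delta_{xx'}.$$
The other direction is symmetric. ∎

### A.2 Proof of Theorem 3.2

**Fact 1** (Kechris, 1995, Thm. 17.41). Any two standard Borel spaces with atomless probability measures are related by a measure-preserving Borel isomorphism.

The next lemma turns counterfactual labels into a reversible editor.

**Lemma A.1.** Let $X$ take each value in a set $\mathcal X_0$ with positive probability. Let $(A_x)_{x\in\mathcal X_0}$ be jointly distributed with $X$, where $A_x\in\mathcal V_x$ and $A_x$ has law $P(V\mid x)$ given $X=x$.

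(i) There is a deterministic reversible editor on $\mathcal X_0$ whose table $J_{xx'}$ is the law of $(A_x,A_{x'})$ given $X=x$. A sequence of its edits equals the last edit alone.

(ii) Suppose some variable $S$ is almost surely a function of each single $A_x$, and $X\perp(A_x)_x\mid S$. Then this editor is realistic. ■

*Proof.* Let $\xi$ be an independent uniform variable, and put
$$\omega=((A_x)_x,\xi)\in\Omega:=\Big(\prod_{x\in\mathcal X_0}\mathcal V_x\Big)\times[0,1].$$
For $v\in\mathcal V_x$, let $\Omega_v\subseteq\Omega$ be the set where the $x$-th coordinate is $v$. Let $\nu_v$ be the law of $\omega$ given $X=x$ and $A_x=v$. It is atomless because of $\xi$. Fact 1 gives a Borel isomorphism $g_v:\Omega_v\to h^{-1}(v)$ carrying $\nu_v$ to $\mu_v$.

For fixed $x$, these maps combine into a bijection $g_x:\Omega\to h^{-1}(\mathcal V_x)$ with $h(g_x(\omega))=A_x$. Edit from $x$ to $x'$ by $g_{x'}\circ g_x^{-1}$. Compositions telescope, which gives reversibility and the statement about sequences.

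Given $X=x$, the image $g_x(\omega)$ has law $\sum_vP(v\mid x)\mu_v=P(I\mid x)$, and its edit is $g_{x'}(\omega)$. This proves (i).

For (ii), the event $A_{x'}=v'$ fixes the value of $S$. Given that value, $\omega$ is independent of $X$. It remains so after further conditioning on $A_{x'}=v'$, which is an event about $\omega$ alone. Hence the law of $\omega$ given $(X=x,A_{x'}=v')$ equals its law given $(X=x',A_{x'}=v')$, namely $\nu_{v'}$. The edited image thus has conditional law $\mu_{v'}$. ∎

*Proof of Theorem 3.2.* (a)⇒(b) follows from Thm. 3.1(a). (c)⇒(a) follows from Lemma A.1 with $\mathcal X_0=\{x,x'\}$.

For (b)⇒(c), write $J=J_{xx'}$, $J'(v,v')=J_{x'x}(v',v)$ and $q'(v)=\sum_{v'}J'(v,v')$. Condition (b) reads
$$J(v,v')=\frac{q(v')}{P(v'\mid x')}\,J'(v,v'),\qquad J'(v,v')=\frac{q'(v)}{P(v\mid x)}\,J(v,v').$$
So $J$ and $J'$ have the same support. Every $v\in\mathcal V_x$ occurs in it, and therefore $q'(v)>0$. Define
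$$s(v)=\frac{P(v\mid x)}{q'(v)}\ \text{ on }\mathcal V_x,\qquad s(v')=\frac{q(v')}{P(v'\mid x')}\ \text{ on }\mathcal V_{x'}.$$
On the support, $s(v)=J(v,v')/J'(v,v')=s(v')$. Given $(A_x,A_{x'})=(v,v')$, the odds of $X=x$ against $X=x'$ are $s(v)P(x)/P(x')$. They depend on the pair only through $s(v)$, which is the required independence. ∎

### A.3 Proof of Theorem 3.4

**Fact 2** (Shpitser and Pearl, 2006). Let $\mathcal G$ be arid and $R\in V$. All compatible SCMs that induce the same positive $P(V)$ agree on $P(R\mid do(Pa_R))$.

In their terminology, this effect is identifiable unless $R$ is the root of a nontrivial C-tree, which is what Def. 1.4 excludes.

We first reduce the problem to two label vectors.

**Lemma A.2.** Let $a\in\mathcal V_x$ and $c\in\mathcal V_{x'}$ both have $N=n$. Suppose every SCM used to define the bounds satisfies
$$P(V=a,V_{x'}=c)\ge\alpha,\qquad P(V=c,V_x=a)\le\beta .$$
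Then every editor that is Ctf-consistent for those bounds has
$$e_{xx'}+\rho_{xx'}\ \ge\ \frac{\alpha}{P(x)}-P(n\mid x)\,\frac{\beta}{P(c)}.\tag{2}$$
■

*Proof.* The bounds give $J_{xx'}(a,c)\ge\alpha/P(x)$ and $b(a\mid c)\le\beta/P(c)$. Every compatible SCM has $N_{x'}=N$, so $J_{xx'}(v,c)=0$ unless $v$ has $N=n$. Hence $q(c)\le P(n\mid x)$. Total variation is at least the difference at one point, so $\Delta_{xx'}\ge J_{xx'}(a,c)-q(c)b(a\mid c)$. Now apply Thm. 3.1(a). ∎

*Proof of Theorem 3.4.* Let $a$ be the all-zero vector. Let $c$ equal $1$ on $X\cup D$ and $0$ on $N$.

**Step 1: a model without noise.** Take $t_0,\dots,t_\ell\in(0,1)$ and independent bits $U_1,\dots,U_\ell$ with $P(U_i=0)=t_i$.

- If (B1) fails, choose an edge $Y\to Z_0$ with $Y\in D$ and $Z_0\in X$. Set $Z_0\leftarrow\mathbf 1[Y\ne0]$.
- Otherwise choose a shortest path $Z_0\leftrightarrow Z_1\leftrightarrow\dots\leftrightarrow Z_\ell=Y$ with $Z_0\in X$ and $Y\in D$. Its interior lies in $N$. Set $Z_0\leftarrow U_1$ and $Z_i\leftarrow U_i\oplus U_{i+1}$ for $0<i<\ell$.

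In both cases, the other features in $X$ are independent private coins, each equal to $0$ with probability $t_0$ and to $1$ otherwise. The other features in $N$ are $0$. A feature $R\in D$ equals $1$ if one of its parents in $X\cup D$ is nonzero, or if $R=Y$ and $U_\ell=1$. Otherwise it equals $0$.

This SCM is compatible with $\mathcal G$. It has four properties.

1. *The event $\{X=x,N=0\}$ equals $\{V=a\}$, and $P(a\mid x)=t_2\cdots t_\ell$* (an empty product is $1$). In both cases $X=x$ forces $U_1=0$. Then $N=0$ holds exactly when all $U_i$ vanish, and in that event $D=0$ by induction in topological order. Also $P(x)>0$, since setting all bits and coins to $0$ gives $a$.
2. *$P(c)\ge(1-t_0)^{|X|-1}\prod_{i=1}^\ell(1-t_i)$.* Every feature in $D$ has a parent in $X\cup D$. So setting all bits and coins to $1$ gives $c$, again by induction.
3. *Each $R\in D$ equals $1$ when its parents are set as in $c$.* In particular, $D_{x'}=c_D$ surely.
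4. *$P(Y=0\mid do(Pa_Y=0))=t_\ell$ and $P(V_x=a)\le t_1$.* The first claim is immediate. For the second, $V_x=a$ requires $U_\ell=0$ and $U_1=\dots=U_\ell$.

**Step 2: positivity.** Replace the output of each mechanism, independently with probability $\varepsilon>0$, by a uniform value from its domain. Attach any unconfounded image mechanism with atomless $\mu_v$. This is the true ASCM, and we write $P^*$ for its probabilities. Now $P(V)$ is positive, and all feature probabilities are continuous in $\varepsilon$.

**Step 3: experimental bounds.** In any compatible SCM, $V=a$ and $D_{x'}=c_D$ imply $V_{x'}=c$. Every SCM used in the experimental bounds reproduces $P^*(V_x)$ and $P^*(V_{x'})$. So Lemma A.2 applies with
$$\alpha=P(a)-P^*(D_{x'}\ne c_D),\qquad\beta=P^*(V_x=a).$$
At $\varepsilon=0$, properties 3 and 4 give $\alpha=P(a)$ and $\beta\le t_1$.

**Step 4: arid diagrams.** In any compatible SCM, suppose $V=a$ and $f_R(c_{Pa_R},U_R)=1$ for all $R\in D$. Then $V_{x'}=c$, by induction in topological order. Also, $V_x=a$ implies $f_Y(0,U_Y)=0$.

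By Fact 2, each of these events about a single mechanism has the same probability in all admissible SCMs. By the union bound, Lemma A.2 applies with
$$\alpha=P(a)-\sum_{R\in D}P^*\big(R\ne1\mid do(Pa_R=c_{Pa_R})\big),\qquad\beta=P^*\big(Y=0\mid do(Pa_Y=0)\big).$$
At $\varepsilon=0$, these expressions equal $P(a)$ and $t_\ell$.

**Step 5: the parameters.** By properties 1 and 2, in both steps the right side of (2) at $\varepsilon=0$ is at least
$$t_2\cdots t_\ell\left(1-\frac{\beta}{(1-t_0)^{|X|-1}\prod_{i=1}^{\ell}(1-t_i)}\right).\tag{3}$$

For (a), and for (b) with $\ell=1$, we have $\beta\le t_1$. Fix $t_0=1/2$, and fix $t_2,\dots,t_\ell$ with product above $1-\delta$. Then (3) exceeds $1-\delta$ for small $t_1$.

For (b) with $\ell\ge2$, take $t_i=1/2$ for $1<i<\ell$ and $t_\ell=2^{-\ell}$. Then $t_2\cdots t_\ell=4\cdot4^{-\ell}$. As $t_0,t_1\to0$, the denominator in (3) tends to $2^{2-\ell}(1-2^{-\ell})\ge3\cdot2^{-\ell}$. So the limit of (3) is at least $\frac83\cdot4^{-\ell}$. Fix $t_0,t_1$ so that (3) exceeds $4^{-\ell}$.

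These inequalities are strict, and the right side of (2) is continuous at $\varepsilon=0$. They therefore hold for small $\varepsilon>0$. ∎

### A.4 Proofs of Theorem 4.1, Corollary 4.2 and Proposition 4.4

*Proof of Theorem 4.1.* We first verify the standard ignorability property
$$X\perp(V_x)_x\mid N\quad\text{in }\mathcal M.\tag{4}$$
Let $C$ consist of $X$ and all features joined to $X$ by bidirected paths. Let $U^{(1)}$ be the exogenous variables of the features in $C$, and let $U^{(2)}$ be the rest. Features outside $C$ read only $U^{(2)}$.

The set $N$ contains all parents of its members, so
$$\{N=n\}=\bigcap_{R\in N}\{f_R(n_{Pa_R},U_R)=n_R\}.$$
This is an event about $U^{(1)}$ intersected with an event about $U^{(2)}$. Hence $U^{(1)}\perp U^{(2)}\mid N=n$.

On this event, (B1) makes $X$ a function of $U^{(1)}$. By (B2), $D\cap C=\emptyset$, so each $V_x=(n,x,D_x)$ is a function of $U^{(2)}$. This proves (4).

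Apply Lemma A.1 with $A_x=V_x$ and $S=N$. The resulting editor is deterministic, realistic and reversible. Its input and output labels have the law of $(V,V_{x'})$ in $\mathcal M$, so it is Ctf-consistent for every care set.

To obtain an ASCM, let $U_I$ consist of $\xi$ and the exogenous variables of $\mathcal M$. These determine $\omega$. Set $f_I(v,U_I)=g_v(\omega)$ if $\omega\in\Omega_v$, and otherwise let it be a fixed image with labels $v$. Then $I=g_X(\omega)$ and $I_{x'}=g_{x'}(\omega)$, as required. ∎

*Proof of Corollary 4.2.* If the condition holds, apply Thm. 4.1 to the true SCM. Otherwise apply Thm. 3.4. The displayed value is at most $1$ because Lemma A.1(i) and Thm. 3.1(b) give a realistic editor with the true label tables. ∎

*Proof of Proposition 4.4.* (a) Lemma A.1(i), with $A_x=V_x$ from the true SCM, gives a Ctf-consistent reversible editor. Applying Thm. 3.1(b) to it gives a Ctf-consistent realistic editor. Lemma A.1 with $A_x=(x,V\setminus X)$ and $S=V\setminus X$ gives a realistic reversible editor.

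(b) Let $B$ consist of $W\cup X$ and its ancestors. Applying (4) to the true SCM restricted to $B$ gives $X\perp(B_x)_x\mid N\cap B$. Complete each $B_x$ to a label vector $A_x$ by sampling from $P(V\setminus B\mid B=B_x)$ with fresh randomness.

Then $A_x\sim P(V\mid x)$ given $X=x$, and $X\perp(A_x)_x\mid N\cap B$. Lemma A.1 gives a realistic reversible editor that reproduces the true law of $(W,W_{x'})$. ∎

### A.5 Proofs of Proposition 5.1 and Example 3.5

Consider the diagram $X\to M\to Y$, $X\leftrightarrow Y$. In an admissible SCM, the exogenous variables of $M$ are independent of those of $X$ and $Y$. Therefore
$$P(M=m,Y=y,M_{x'}=m',Y_{x'}=y'\mid x)=P(M_x=m,M_{x'}=m')\,P(Y_m=y,Y_{m'}=y'\mid x).$$
Taking $(x',m',y')=(x,m,y)$ shows that $P(M_x=m)=P(m\mid x)$ and $P(Y_m=y\mid x)=P(y\mid m,x)$.

Events of probabilities $p_1,p_2$ have an intersection of probability between $p_1+p_2-1$ and $\min(p_1,p_2)$. Applying this to both factors gives inequalities that every Ctf-consistent editor must obey.

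*Proposition 5.1.* Let $a=(0,\text{red},\text{bar})$, $\bar a=(0,\text{red},\text{no bar})$ and $c=(9,\text{green},\text{bar})$. With $J=J_{0,9}$,
$$J(a,c)\le0.95\cdot0.196=0.1862,\qquad J(\bar a,c)\ge0.9\,(0.804+0.574-1)=0.3402,$$
$$b(a\mid c)\ge\frac{0.9\,(0.686+0.644-1)}{0.95\cdot0.686}>0.455 .$$
Since $q(c)\ge J(a,c)+J(\bar a,c)$,
$$\Delta_{0,9}\ge q(c)\,b(a\mid c)-J(a,c)\ge0.455\cdot0.3402-0.545\cdot0.1862>0.053 .$$

*Example 3.5.* In the coordinates $(O,L,S)$, let $a=(1,1,0)$ and $c=(0,0,0)$. Then $J_{1,0}(a,c)\ge0.98^2$ and $b(a\mid c)\le0.99\cdot0.01/0.99^2=1/99$. So $\Delta_{1,0}\ge0.9604-1/99>0.95$.

Both claims now follow from Thm. 3.1(a). ∎

## B. Connection to Related Works

**Ctf-consistent estimation.** Pan and Bareinboim (2024) prove that a proxy model is Ctf-consistent if it fits the data and obeys the diagram. They also show that Markovian proxies can fail. Thms. 3.2 and 3.4 show that a similar failure can be forced by two evaluation criteria, with no restriction on the model class.

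**Invertible causal models.** Counterfactual maps of the form $g_{x'}\circ g_x^{-1}$ are standard (Nasr-Esfahany et al., 2023). Dance and Bloem-Reddy (2024) construct such maps for continuous outcomes, and Lemma A.1 adapts that form to images carrying discrete labels. Their front-door results, and those of De Sousa Ribeiro et al. (2025), concern identification and do not impose our realism condition. Monteiro et al. (2023) specify all parents of the image in each edit. That is the case $X=V$, where the back-door condition holds trivially.

**Borrowed tools.** Chu et al. (2017) observed that cycle-consistent networks hide information in their outputs. Schroeder de Witt et al. (2023) describe undetectable hiding through couplings, the idea used in Thm. 3.1(b). The step (b)⇒(c) of Thm. 3.2 is an instance of the double Markovity argument (Csiszár and Körner, 2011), and $s$ plays the role of a propensity score (Rosenbaum and Rubin, 1983). Parity along bidirected paths is a device from non-identifiability proofs (Shpitser and Pearl, 2006).

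## C. Frequently Asked Questions

**Q1. Why not store the original image?**

An application can do so, or can retain a random seed between the two edits. Our question concerns the editor as a causal model, which receives an image and an intervention. This is the object that a cycle-consistency loss constrains.

**Q2. Could the loss of realism be too subtle to detect?**

The editor and the labeler detect it. Given an image, apply the reverse edit, and flag the image if the resulting label pair has $J_{xx'}(v,v')>q(v')b(v\mid v')$. By the argument in A.1, the flagging rate on edited images exceeds that on label-matched real images by at least $\Delta_{xx'}-e_{xx'}$.

**Q3. Is realism always a property of the true model?**

It is when the image is unconfounded, as in both Colored MNIST models. Otherwise it is a design requirement, and Prop. 4.4(a) shows that dropping it removes the obstruction. We impose it separately for each source value $x$, and we measure the errors on images with that value. This value is rare in the general construction of A.3, but not in Example 3.5 or Prop. 5.1.

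**Q4. Are the constructed editors practical?**

They are measurable maps, and we make no claim that they are smooth or easy to learn. They also use atomlessness, which idealizes images as continuous. The lower bounds do not use it, and hold for finite image spaces as well.
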